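\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\mt}[1]{\mathrm{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}

\begin{document}

\title{Encapsulation of One Target Far from the Boundary by a Minimalist Swarm: A Counterexample and a Short Proof for a Modified Control Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sinhmar and Kress-Gazit state that their control law for memoryless robots with isotropic sensors eventually encapsulates any target that obeys certain speed bounds. We show that this fails for one target and four robots if the collision avoidance routine meets its specification. We then give a short proof of a corrected statement. The robots are unchanged, but the law gains occasional random moves and a safety test. We assume one target, a clearance from the boundary that is linear in the swarm size, and noiseless sensors with ranges matched to the safety distances and the initial spacing. We also assume that at least three robots are to encapsulate the target, or that its escape radius is at most the encapsulation radius. If the target has a fixed positive chance of moving slower than the robots, by a fixed margin, whenever it is undisturbed or surrounded, then it is encapsulated almost surely. This conclusion needs no bound on the speed at which it flees.
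\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{minimalist} swarm has no memory, communication or localization. Its robots react only to the signal strengths at a few sensors. Sinhmar and Kress-Gazit~\cite{SK} ask such a swarm to place a prescribed number of robots in a ring around a moving target without collisions. Their main result (Lemma~V.4, with variants V.5 and V.6) says that their orbiting law achieves this when the ratio of target speed to robot speed is below an explicit bound.

We do not prove that statement at full strength, because it is false when collision avoidance works as specified (Proposition~\ref{prop:false}). The argument in~\cite{SK} computes the expected drift of an unobstructed robot and then appeals to the circulation of vacancies in the ring. Robots in the ring can, however, block one another forever. We prove a corrected theorem for a modified law, under the additional assumptions listed below.

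\medskip
\noindent\textbf{Related Work:}
The model comes from~\cite{SK0,SK}, and the sequel~\cite{SK2} treats static targets with overlapping signals. We know of no other proof of the moving-target guarantee. Patra et al.~\cite{Patra} study capture of an evader that is already encircled. For aggregation, Daymude et al.~\cite{Daymude} found deadlocks in a minimalist controller and used noise to break them.

Our proof combines several known ideas. Coppola et al.~\cite{Coppola} establish convergence of a reactive swarm by showing that a successful sequence of moves always exists. Repeating a random attempt that succeeds with positive probability is standard~\cite[Sec.~10.11]{Williams}, and is used for pursuit by Isler et al.~\cite{Isler}. Pursuers that copy the evader's step and hold it in their convex hull appear in~\cite{BS}. Separating objects by translating the foremost one first goes back at least to~\cite{GY}. Our safety inequality is of the kind used for buffered Voronoi cells~\cite{Zhou} and barrier certificates~\cite{Wang}. Those methods use the positions of neighbors, whereas here a zero sensor reading certifies the inequality.

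\medskip
\noindent\textbf{Contributions:}
We give (i) the counterexample, (ii) a collision test that always lets a robot step toward a sensor pointing away from its neighbors, and (iii) a proof of almost sure encapsulation, with an exponential tail, for the modified law. One argument covers the three motion models of~\cite{SK}. It computes no drifts and uses no lemma of~\cite{SK}. Result (iii) drops the bound on the escape speed, but is narrower than the claim of~\cite{SK} in these respects:
\begin{itemize}
\item There is one target, and its clearance from the boundary grows linearly with the number of robots.
\item The sensing ranges and initial spacing obey Assumption~\ref{as:sense}. Robot steps are capped, and a target following an unknown pattern must cruise below the cap.
\item If only one or two robots are to encapsulate the target, its escape radius is at most the encapsulation radius.
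\item A safe distance from the target is guaranteed only if the target avoids robots.
\end{itemize}

\section{Definitions}
\noindent\textbf{Environment:}
The environment is a compact convex set $E\subset\mathbb R^2$ of diameter $D$. We place the origin in $E$.

\medskip
\noindent\textbf{Robot:}
There are $n$ disks of radius $r$ with centers $x_1,\dots,x_n$. In each time step, every robot reads its sensors, turns by any angle, and advances by a distance in $[0,d_r^{\mt{max}}]$. A robot carries $p\ge3$ sensors at distinct points of its rim. Half of the largest angle between consecutive sensors is $\varphi<\pi/2$. Our law caps the step length at
\[
d=\min\{d_r^{\mt{max}},\ \tfrac12 r\cos\varphi\}.
\]

\noindent\textbf{Signal Sources:}
Signals of types $g$, $r$ and $e$ come from the target's center, the other robots' centers and the boundary $\partial E$. A source of type $s$ at distance $t$ contributes $B_s(t)$. This known function is positive and strictly decreasing for $t<\beta_s$, and zero for $t\ge\beta_s$. For each type, a sensor reports the exact sum of the contributions (an integral, for the boundary). The center of a robot should stay at least $r_s^{\mt{safe}}>0$ from sources of type $s$. We take $\beta_r>r$ and put
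\begin{gather*}
b=\beta_r+r,\qquad \sigma=\sqrt{\beta_r^2-r^2},\\
E_0=\{x\in E:\operatorname{dist}(x,\partial E)\ge\beta_e\}.
\end{gather*}
The set $E_0$ is convex. Robots at distance at least $b$ do not sense each other.

\section{Problem Formulation}
The target has center $y$ and takes steps of length at most $d_g^{\mt{max}}$. Its \emph{escape domain} is the closed disk of radius $r_g^{\mt{escape}}$ about $y$. The target and the robots move simultaneously. The target may know the whole past, but not the random choices that the robots make in the current time step.

\medskip
\noindent\textbf{Target Motion Models:}
The models of~\cite{SK} are:
\begin{enumerate}
\item random motion, for which we set $r_g^{\mt{escape}}=0$;
\item random motion, replaced by escape while a robot is in the escape domain;
\item an unknown pattern, replaced by escape in the same way.
\end{enumerate}
We fix two details. A random step has length uniform in $[0,d_g^{\mt{max}}]$, and may be shortened or cancelled near the boundary. An escape step $w$ satisfies
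\begin{equation}\label{eq:escape}
w\cdot(y-x)\ge0
\end{equation}
for every robot $x$ in the escape domain. This is the cone of headings used in~\cite{SK}. A target with no such heading waits. We call the target \emph{surrounded} if $y$ is interior to the convex hull of the robots in its escape domain. In that case \eqref{eq:escape} forces $w=0$.

\medskip
\noindent\textbf{Target Encapsulation:}
Write $\rho=r_g^{\mt{encap}}$. The target is \emph{encapsulated} when at least $n_g$ robots lie in the ring $r_g^{\mt{safe}}<|x-y|\le\rho$. Let $\tau$ be the first such time. The \emph{primary orbit} of~\cite{SK} is the annulus $\rho_0<|x-y|\le\rho$, where $\rho_0=Or_0^{\mt{inner}}$.

\medskip
\noindent\textbf{Problem statement:}
We seek a memoryless law, using only a robot's own readings, that keeps the robots safely away from each other and from $\partial E$, and gives $\tau<\infty$ almost surely. We assume the following.

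\begin{assum}\label{as:sense}
The ranges satisfy $\sigma\ge r_r^{\mt{safe}}$, $\beta_e\ge\max\{r_e^{\mt{safe}},r\}$ and $\beta_g\ge\rho+r$. Initially,
\begin{equation}\label{eq:safe}
x_i\in E_0,\qquad |x_i-x_j|\ge\sigma\quad(i\ne j).
\end{equation}
\end{assum}
If the ranges are tuned so that $\sigma=r_r^{\mt{safe}}$ and $\beta_e=r_e^{\mt{safe}}$, every safe initial configuration satisfies \eqref{eq:safe}.

\begin{assum}\label{as:ring}
We have $n\ge n_g$, $\rho_0\ge r_g^{\mt{safe}}$ and $\rho\ge\rho_0+d$. If $n_g\ge2$, then $2\rho\sin(\pi/n_g)\ge b$. Either $n_g\ge3$ or $r_g^{\mt{escape}}\le\rho$.
\end{assum}
Only the last sentence goes beyond~\cite{SK}. The inequality before it restates the capacity bound $n_g\le n_0$ of that paper.

\begin{assum}\label{as:room}
Let $R=\max\{\rho,r_g^{\mt{escape}}\}+b$. The target stays in the convex set
\[
K=\{q\in E:\operatorname{dist}(q,\partial E)\ge\beta_e+R+(3n+3)b\}.
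\]
\end{assum}

\begin{assum}\label{as:target}
There are $\nu\in[0,d)$ and $\kappa\in(0,1]$ such that, whenever the escape domain contains no robot or the target is surrounded, the target's next step has length at most $\nu$ with probability at least $\kappa$, given the past. We call such a step \emph{slow}.
\end{assum}

\section{Approach}
We first show why the law of~\cite{SK} has to change. We then describe the collision test and the modified law.

\subsection{A Deadlock in the Primary Orbit}
In Algorithm~1 of~\cite{SK}, a robot whose nearest sensor is at distance $t$ from the target estimates its own distance as
\begin{equation}\label{eq:estimate}
r\cos\varphi+\sqrt{t^2-r^2\sin^2\varphi}.
\end{equation}
Suppose that the boundary is far away and the estimate lies in $(\rho_0,\rho]$. The robot then heads within $\varphi$ of a perpendicular to that sensor's direction, with no fallback if it is blocked (lines 17--19). Step lengths come from a routine \texttt{DistAvoRob}. Its task is to preserve the safety distance whatever the neighbors do, including standing still. We use only this specification:
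\begin{itemize}
\item[(S)] No step ends closer than $r_r^{\mt{safe}}$ to the current position of another robot.
\end{itemize}

\begin{proposition}\label{prop:false}
Under \textup{(S)}, Lemmas V.4--V.6 of~\cite{SK} fail for one target and $n=n_g=4$, in arbitrarily large environments.
\end{proposition}
\begin{proof}
Take $24$ equally spaced sensors, so $\varphi=7.5^\circ$, and
\begin{gather*}
r=1,\quad d_r^{\mt{max}}=\tfrac14,\quad r_r^{\mt{safe}}=100,\quad \beta_r=\sqrt{10001},\\
r_g^{\mt{safe}}=10,\quad \rho_0=55,\quad r_g^{\mt{escape}}=70,\quad \rho=80,\\
\beta_g=200,\quad r_e^{\mt{safe}}=\beta_e=2.
\end{gather*}
Let $E$ be a disk of radius at least $2000$ centered at the target. The design conditions of~\cite{SK} hold. After rounding, they read $d_r^{\mt{max}}<0.99$, $99.51<\beta_r<100.99$, $\rho\ge55.26$ and $n_g\le4.6$. All the permitted speed ratios are positive, so $d_g^{\mt{max}}=0$ is allowed in all three lemmas.

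Put three robots at the vertices of an equilateral triangle of side $100$ centered at the target. Their distance from the target is $a=100/\sqrt3\approx57.7$. Put the fourth robot at distance $500$. The target is surrounded, so in models 2 and 3 it also stays put for every permitted $d_g^{\mt{max}}>0$.

For each of the three robots, in any orientation, \eqref{eq:estimate} lies between $57$ and $58$. The robot therefore heads within $2\varphi=15^\circ$ of a tangent to the circumcircle. Each tangent direction makes an angle of $60^\circ$ with a side of the triangle. So a step of length $t\in(0,\frac14]$ ends at squared distance at most
\[
100^2-200t\cos75^\circ+t^2<100^2
\]
from a neighbor. By (S), these three robots never move.

Seen from the target, a point at distance $t\le80$ is within $60^\circ$ of some vertex. Its squared distance from that vertex is at most $t^2+a^2-ta\le80^2$. By (S), the fourth robot never enters the ring.
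\end{proof}

The explicit step bound~\cite[Eq.~(5)]{SK} certifies no step for the three robots either. It describes a disk about a sensor with radius $d_r^l-r_r^{\mt{safe}}-d_r^{\mt{max}}$, where $d_r^l<\beta_r$ is a sensed distance, and here that radius is negative.

\subsection{Collision Avoidance}
Call a sensor \emph{silent} if its robot and boundary readings are both zero. Consider a robot at $x\in E_0$ with a sensor at $x+re$, where $|e|=1$. As $\beta_e\ge r$, the sensor lies in $E$, so its boundary reading is zero exactly when $x+re\in E_0$. It receives nothing from a robot at $x+z$ exactly when $|z-re|\ge\beta_r$, that is, when
\begin{equation}\label{eq:silent}
2r\,e\cdot z\le|z|^2-\sigma^2 .
\end{equation}
This inequality will give both safety and freedom of movement.

\subsection{Local Control Law}\label{sec:law}
Fix $\varepsilon\in(0,1]$. With probability $1-\varepsilon$, a robot proposes the move of Algorithm~1 of~\cite{SK}, shortened to length at most $d$. (Any other rule could be used here.) With probability $\varepsilon/3$ each, it instead proposes
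\begin{enumerate}
\item[(a)] to turn in place by a uniformly random angle;
\item[(b)] a step of length $d$ toward its first sensor;
\item[(c)] a step uniform in the disk of radius $d$.
\end{enumerate}
These choices are independent across robots and times. A robot at $x$ takes a proposed step $u\ne0$ if both of the following tests pass, and otherwise stays in place.
\begin{enumerate}
\item[(T1)] The sensor at which $u$ points is silent. If $u$ points between two consecutive sensors, both are silent.
\item[(T2)] Either $u\cdot(y-x)\le0$ or $|x+u-y|\ge\rho_0$.
\end{enumerate}
Test (T2) always passes when $|x-y|\ge\rho$, and it can be decided from the readings. Indeed, if some target reading is zero, then $|x-y|\ge\beta_g-r\ge\rho$. Otherwise, inverting $B_g$ gives the distances from $y$ to three noncollinear sensors, and these determine $y-x$ in the robot's frame.

\section{Convergence Guarantees}
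Throughout this section the robots follow the law of Section~\ref{sec:law}.

\begin{lemma}\label{lem:safe}
Under Assumption~\ref{as:sense}, \eqref{eq:safe} holds at all times. Moreover, a sensor $x+re\in E_0$ of a robot $x$ is silent if $e\cdot(x'-x)\le0$ for every robot $x'$ with $|x'-x|<b$.
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:safe} holds, and let $u_i$ be the step that robot $i$ takes. A chord between consecutive sensors is at distance at least $r\cos\varphi\ge2d$ from the center. By (T1), $x_i+2u_i$ is therefore a convex combination of $x_i$ and silent sensors. This gives $x_i+u_i\in E_0$.

Let $z=x_j-x_i$ and $h=|z|^2-\sigma^2\ge0$. Taking the same convex combination in \eqref{eq:silent} gives $4u_i\cdot z\le h$. By symmetry, $-4u_j\cdot z\le h$. Hence
\[
|z+u_j-u_i|^2\ge|z|^2+2z\cdot(u_j-u_i)\ge|z|^2-h=\sigma^2 .
\]
The last claim follows because the right side of \eqref{eq:silent} is nonnegative.
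\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:sense}--\ref{as:target}, there are $N<\infty$ and $\delta>0$, depending only on the parameters, such that
\[
\mathbb P(\tau>kN)\le(1-\delta)^k\qquad(k=1,2,\dots).
\]
In particular, the target is encapsulated almost surely and $\mathbb E[\tau]\le N/\delta$.
\end{theorem}
\begin{proof}
We describe a plan that encapsulates the target in at most $N$ time steps from any configuration satisfying \eqref{eq:safe}. We then show that the swarm follows it by chance with probability at least $\delta$.

Let $\mu=(d-\nu)/3$. At each time the plan looks at the target's simultaneous step and gives each robot one of three orders:
\begin{enumerate}
\item[(a)] stay, and point the first sensor in a given direction;
\item[(b)] step a distance $d$ toward the first sensor;
\item[(c)] go to a given point at distance at most $d-\mu=\nu+2\mu$.
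\end{enumerate}
Robots not mentioned receive order (a). We allow an error of $\eta\in(0,\mu]$ in the angle in (a) and in the position in (c). The bound $N$ will not depend on $\eta$, so we may take $\eta$ small in terms of $N$ and the parameters.

An \emph{aimed step} along a unit vector $a$ is order (a) followed by order (b). Its true direction $e$ is within $\eta$ of $a$. Call $a$ \emph{generic} if $e\cdot z$ has the same sign as $a\cdot z$ for every such $e$ and every difference $z$ of two centers, the target's included. At most $n(n+1)$ directions are perpendicular to a nonzero difference. So for $\eta<d/(8D(n+1)^2)$, every arc of length $d/(4D)$ contains a generic direction.

Write $K_t$ for the set of points within distance $t$ of $K$, and put $\ell=R+(2n+1)b$. By Assumption~\ref{as:room},
\begin{equation}\label{eq:room}
K_{\ell+(n+2)b}\subseteq E_0 .
\end{equation}

\noindent\textbf{Step I: Move all robots out of $K_{\ell+2b}$.}
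Suppose that some robot lies in this set. Let $C$ be its component in the graph that joins robots less than $b$ apart. By \eqref{eq:room}, all sensors of robots in $C$ lie in $E_0$, in any orientation.

We make one aimed step. Let $y$ be the target's position after the turn, which the plan knows when it orders the turn. Choose a generic $a$ with $|a\cdot y|\le d/8$, as is possible since $|y|\le D$. Let $x\in C$ maximize $|a\cdot(x-y)|$, and choose the sign of $a$ so that $a\cdot(x-y)\ge0$. Then
\[
a\cdot(x'-x)\le0\quad\text{for all }x'\in C\cup\{y\},
\]
and the same holds with $e$ in place of $a$. So the aimed step of $x$ along $a$ passes (T2), and it passes (T1) by Lemma~\ref{lem:safe}. Also $e\cdot x\ge e\cdot y\ge-d/4$, whence
\[
|x+de|^2\ge|x|^2+d^2/2 .
\]
Since $\sum_i|x_i|^2\le nD^2$, at most $2nD^2/d^2$ repetitions empty $K_{\ell+2b}$, however the target moves.

\medskip
\noindent\textbf{Step II: Bring back $n_g$ robots, one at a time.}
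From now on the plan requires every step of the target to be slow. Let $y'$ denote the target's next position. Fix equally spaced unit vectors $\omega_1,\dots,\omega_{n_g}$, and call the points $y+R\omega_i$ \emph{slots}. Since $R>\rho$, distinct slots are more than $b$ apart. A robot that has reached slot $i$ is an \emph{escort}, and is ordered to $y'+R\omega_i$ at each time. The robots still waiting outside $K_{\ell+2b}$ are \emph{reserves}.

Call a robot \emph{free} if it lies in $K_{\ell+b}$, at least $b$ from all other robots and at least $\rho$ from the target. Every step of a free robot passes both tests. For small $\eta$, the escorts remain free during the following two maneuvers, which fill one vacant slot.

\emph{Extracting a reserve.}
Fix $q\in K$ and any reserve. Choose a generic $a$ such that the ray from this reserve along $a$ passes within $b$ of $q$. (These directions fill an arc of length at least $2b/D$.) Use orthonormal coordinates $(s,h)$ with origin $q$ and first axis $a$. The reserve has $s<0$ and $|h|\le b$. As long as there is another reserve $(s',h')$ with
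\[
s<s'<0\quad\text{and}\quad|h'-h|<2b,
\]
turn attention to that one. After at most $n-1$ changes we reach a reserve $x=(s,h)$ for which there is none, and $|h|\le(2n-1)b$. The disk of radius $3b$ about $q'=(0,h)$ lies in $K_\ell$.

Let $x$ take aimed steps along $a$ until it enters $K_\ell$. It deviates from its nominal path toward $q'$ by at most $D\eta<b/2$. So it needs at most $\lceil D/d\rceil$ steps, and its first coordinate is below $-2b$ before each of them. Each step passes (T2), since the target is more than $\ell$ away. Each passes (T1) by Lemma~\ref{lem:safe}, for these reasons:
\begin{itemize}
\item Escorts, and reserves with $s'\ge0$ or $|h'-h|\ge2b$, are more than $b$ away.
\item Every other reserve $x'$ has $s'\le s$. By genericity, $e\cdot(x'-x)\le0$ at the start, for every $e$ within $\eta$ of $a$. Steps in such directions only decrease this quantity.
\item The ray from the robot along $e$ comes within $b$ of $q'$ at a point of $E_0$ more than $r$ ahead. By convexity, the first sensor lies in $E_0$.
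\end{itemize}

\emph{Reaching a slot.}
The robot is now in $K_\ell$, and its distance from the target exceeds $\ell-d\ge R+2b$. At each time, order it from its position $x$ to the point on the ray from $y'$ through $x$ whose distance from $y'$ is
\[
\max\{R+2b,\ |x-y'|-\nu-2\mu\}.
\]
Stop after the first order that uses the value $R+2b$. Each earlier order reduces the distance to the target by at least $2\mu-\eta\ge\mu$, so there are at most $D/\mu$ of them. Each also aims at a point of the segment $[x,y']$. As $K$ is convex and contains $y'$, the robot's distance from $K$ grows by at most $\eta$ per step. So for small $\eta$ it stays in $K_{\ell+b}$.

Next, in the frame that translates with the target, lead the robot along the circle of radius $R+2b$ to the ray of a vacant slot, and then down that ray to the slot. Use increments of at most $\mu$, so that each order spans at most $\nu+\mu+\eta$. This path stays more than $b$ from the other slots, because $|t\omega_i-R\omega_j|$ increases with $t$ for $t\ge R$. For small $\eta$, the robot is thus free throughout this maneuver.

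Repeat the two maneuvers until all slots are filled. No robot enters the escape domain during Step~II.

\medskip
\noindent\textbf{Step III: Shrink the formation.}
Fix radii $R=R_0>\dots>R_m$, with gaps of at most $\mu$, such that $R_{m-1}>\rho>R_m$ and no $R_j$ equals $r_g^{\mt{escape}}$. For $j=1,\dots,m$ in turn, order all escorts to the points $y'+R_j\omega_i$.

Let $\eta$ be small. At each radius $R_j>\rho$ the escorts are free, by Assumption~\ref{as:ring}, and the escape domain contains either none of them or all of them. In the second case $r_g^{\mt{escape}}>\rho$, so $n_g\ge3$ and the target is surrounded. Since $r_g^{\mt{safe}}<R_m<\rho$, the last order encapsulates the target.

\medskip
\noindent\textbf{Probability of following the plan.}
Steps I--III last at most $N$ time steps, with $N$ depending only on the parameters. Whenever they require a slow step, Assumption~\ref{as:target} provides one with conditional probability at least $\kappa$. Now condition on the past and on the target's current step. This fixes the orders, and each robot independently proposes a move that obeys its order with probability at least
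\[
c=\frac{\varepsilon}{3}\min\Bigl\{\frac{\eta}{\pi},\ \frac{\eta^2}{d^2}\Bigr\}.
\]
We have checked that these moves pass the tests. So, given any past, the target is encapsulated within $N$ more time steps with probability at least $\delta=(\kappa c^n)^N$. By Lemma~\ref{lem:safe} this applies at each of the times $0,N,2N,\dots$, which proves the bound.
\end{proof}

\begin{corollary}\label{cor:models}
Under Assumptions~\ref{as:sense}--\ref{as:room}, the conclusion of Theorem~\ref{thm:main} holds
\begin{enumerate}
\item in motion models 1 and 2, for every $d_g^{\mt{max}}$;
\item in motion model 3, for every escape speed, if the steps of the pattern have length at most some $\nu<d$.
\end{enumerate}
In models 2 and 3, if $\min\{\rho_0,r_g^{\mt{escape}}\}\ge r_g^{\mt{safe}}+d_g^{\mt{max}}$, then a robot that starts at least $r_g^{\mt{safe}}$ from the target keeps that distance at all times.
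\end{corollary}
\begin{proof}
A random step has length at most $d/2$ with a fixed positive probability, and a surrounded target waits. So Assumption~\ref{as:target} holds in each case.

For the last claim, let $u$ and $w$ be the steps of a robot $x$ and of the target. If $|x+u-y|\ge r_g^{\mt{safe}}+d_g^{\mt{max}}$, the new distance is safe. Otherwise (T2) gives $u\cdot(y-x)\le0$, so $|x-y|\le|x+u-y|<r_g^{\mt{escape}}$. Then \eqref{eq:escape} gives $(w-u)\cdot(y-x)\ge0$, and the distance does not decrease.
\end{proof}

If $d_r^{\mt{max}}\le\frac12r\cos\varphi$, the condition in case 2 follows from the bound $d_r^{\mt{max}}\sin\varphi\cos\varphi/\varphi$ that~\cite{SK} places on the pattern. For larger $d_r^{\mt{max}}$ our condition can be the stricter one.

\medskip
\noindent\textbf{Role of the assumptions:}
Three of our changes cannot simply be dropped.

First, the random moves are needed. The example of Proposition~\ref{prop:false} satisfies Assumptions~\ref{as:sense}--\ref{as:target} with $\sigma=100$. For $\varepsilon=0$, every step proposed by one of its three inner robots violates the inequality $4u\cdot z\le h=0$ in the proof of Lemma~\ref{lem:safe}, and is cancelled.

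Second, our law needs a clearance that grows linearly with $n$. Let $E_0$ be a disk, and let $n\ge3$ robots form an inscribed regular polygon of side $\sigma$. A sensor in $E_0$ points inward, so it has $e\cdot z>0$ for one of the two neighbors. By \eqref{eq:silent} it is not silent. Hence no robot ever moves, although a target at the center has clearance at least $\beta_e+n\sigma/(2\pi)$.

Third, with several targets the condition $n\ge\sum_g n_g$ of~\cite{SK} does not suffice, because all robots in the ring of an encapsulated target halt there permanently. If two targets need one robot each, and the only two robots enter the same ring together, the other target is never encapsulated.

\section{Conclusion}
The orbiting law of~\cite{SK} can deadlock when its collision avoidance works as specified. With random moves and a test for silent sensors, the same robots encapsulate a single target almost surely under Assumptions~\ref{as:sense}--\ref{as:target}. The proof needs only one successful sequence of moves of bounded length. The resulting constant $\delta$ is very small, so the theorem gives no practical estimate of the completion time. We have not treated noisy sensors, several targets, or a safe distance from a target that ignores the robots.

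\end{document}
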